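# Exact Scaling Laws for Multiple Neural Operators and a Minimax Separation from Concatenated DeepONet

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the resources that Multiple Neural Operators (MNO) need to approximate Lipschitz families of operators. Weihs and Schaeffer proved upper and lower bounds with different exponents, and obtained the same bounds for a DeepONet with concatenated inputs. In every dimension, we give matching necessary and sufficient conditions on the numbers and sizes of the subnetworks, as well as the minimax learning rate. For inputs on intervals and maps that are Lipschitz in the maximum product norm, we compute the minimax complexity of both architectures up to polynomial factors, as a function of accuracy and depth. At unrestricted depth the answers differ: for balanced inputs, the complexity of MNO is the power $3/2$ of that of concatenated DeepONet. A zero-error coding argument gives an exponential gap on the original Lipschitz class as well.

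## 1 Introduction

Multiple operator learning seeks one model for a family $\{G[\alpha]:U\to V\}_{\alpha\in W}$. The task descriptor $\alpha$, the input $u$ and the output are functions of $d_W$, $d_U$ and $d_V$ variables. MNO [1] processes $\alpha$, $u$ and the evaluation point in separate subnetworks and adds products of their outputs. Concatenated DeepONet feeds $(\alpha,u)$ to the same subnetworks.

Write $d_+=\max\{d_W,d_U\}$ and $d_-=\min\{d_W,d_U\}$. The main approximation theorem of Weihs and Schaeffer, together with their lower bound [2, Theorems 3.1 and 3.19], places the worst-case complexity $\mathfrak C$ of MNO at accuracy $\varepsilon$ in the range
$$
\varepsilon^{-1/(2+1/d_++\delta)}\lesssim\log\mathfrak C\lesssim\varepsilon^{-d_+}\log(1/\varepsilon),\qquad\delta>0. \tag{1}
$$
They prove the same estimates for concatenated DeepONet [2, Theorem 3.29] and ask for sharper minimax characterizations. In particular, (1) leaves open whether separating $\alpha$ from $u$ has a cost in the worst case.

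We close the gap in (1) and show that such a cost exists. The mechanism is visible for an $m\times n$ table with $m\le n$. One deep network stores the table with about $\sqrt{mn}$ parameters. A separable model needs about $m$ distinct subnetworks because of the rank of the table. We prove that it then needs about $m\sqrt n$ parameters, however they are distributed.

### 1.1 Main Contributions

1. **Optimal approximation rates in every dimension.** Theorem 3.1 characterizes the architectures that reach accuracy $\varepsilon$. The total complexity is $\exp(\Theta(\varepsilon^{-d_+}))$, while the least number of subnetworks is $\exp(\Theta(\varepsilon^{-d_-}))$.

2. **Minimax learning rates.** With $n_\alpha$ tasks and $n_u$ inputs per task, the minimax risk has order $(\log n_\alpha)^{-2/d_W}+(\log(n_\alpha n_u))^{-2/d_U}$ (Theorem 3.2).

3. **Exact minimax complexity.** Our principal result, Theorem 3.3, treats inputs on intervals with the maximum product norm. For explicit constants $a_-\le a_+$ and unrestricted depth, it gives
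$$
\mathfrak C_{\rm sep}=2^{(a_-+a_+/2)/\varepsilon+O(\log(1/\varepsilon))},\qquad
\mathfrak C_{\rm cat}=2^{(a_-+a_+)/(2\varepsilon)+O(\log(1/\varepsilon))}
$$
for the separable and concatenated architectures. It also identifies the depth at which they begin to differ.

4. **Separation on the original class.** Theorem 3.5 shows that the two minimax complexities defined in [2] can differ by a factor $\exp(c/\varepsilon)$.

### 1.2 Related Works

**Multi-task and multiple operator learning.** Approximation and generalization bounds for MNO were established in [1, 3] and improved in [2], whose setting we adopt. Sobolev estimates for operators with several inputs appear in [4]. A qualitative obstruction for separable readouts of fixed rank is given in [5].

**Theoretical analyses of approximation and generalization.** Lanthaler and Stuart [6] proved the curse of parametric complexity for single operators. Lanthaler [7] and Liu and Shen [8] derive lower bounds from entropy and from packings of the input set. The order $\varepsilon^{-d_+}$ is the one these methods suggest, but the entropy of the target class alone cannot distinguish two architectures. Minimax risks for single Lipschitz operators are studied in [9].

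**Methods.** The zigzag codes for Lipschitz functions are due to Kolmogorov and Tikhomirov [10]. Bit extraction and layerwise counting come from Bartlett, Maiorov and Meir [11]. Yarotsky [12] obtained the resulting square-root saving in approximation. Shifted grids are used in [13] to handle discontinuous quantizers. Lemma C.1 builds on the principle of Gargano, Körner and Vaccaro [14] that one zero-error code can serve several graphs at once. We prove the form we need directly.

**Organization of the paper.** Section 2 fixes the setting, and Section 3 states the results. The Appendix contains the proofs.

## 2 Background

### 2.1 General Notation

The *size* of a feedforward ReLU network is its number of nonzero weights and biases. Its *depth* is its number of affine layers. Weights are arbitrary real numbers. Constants $c,C>0$ depend only on the fixed parameters of the problem and may change between occurrences. We write $X\approx Y$ if $\varepsilon^CY\le X\le\varepsilon^{-C}Y$. Throughout, $\varepsilon>0$ is sufficiently small.

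### 2.2 Assumptions

Let $W$ consist of all $L_W$-Lipschitz functions on $\Omega_W=[-\gamma_W,\gamma_W]^{d_W}$ that are bounded by $\beta_W$. Let $\mathcal B_W$ be the ball of radius $\beta_W$ in $\mathrm L^\infty(\Omega_W)$. Define $U$, $\mathcal B_U$ and $V$ likewise. For $r_G,r_{\mathcal G}\in[1,\infty]$, put
$$
\rho_W(\alpha,\alpha')=L_G\|\alpha-\alpha'\|_{\mathrm L^{r_G}},\qquad
\rho_U(u,u')=L_{\mathcal G}\|u-u'\|_{\mathrm L^{r_{\mathcal G}}}.
$$
The class $\mathcal H$ of [2] consists of the maps $G:\mathcal B_W\times\mathcal B_U\to V$ with
$$
\|G[\alpha][u]-G[\alpha'][u']\|_\infty\le\rho_W(\alpha,\alpha')+\rho_U(u,u').
$$
Replacing the sum by a maximum defines $\mathcal H_{\max}$. Thus $\mathcal H_{\max}\subset\mathcal H\subset2\mathcal H_{\max}$.

Set $\lambda_W=L_G|\Omega_W|^{1/r_G}$ and $\lambda_U=L_{\mathcal G}|\Omega_U|^{1/r_{\mathcal G}}$. When $d_W=d_U=1$, we also use
$$
a_W=2\gamma_WL_W\lambda_W,\quad a_U=2\gamma_UL_U\lambda_U,\quad a_-=\min\{a_W,a_U\},\quad a_+=\max\{a_W,a_U\}.
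$$

### 2.3 Architectures and Approximation Complexity

As in [2], we study MNO through the general separable form
$$
\sum_{p=1}^P\sum_{k=1}^H\sum_{\ell=1}^N\theta_{pk\ell}\,l_p(M_W\alpha)\,b_k(M_Uu)\,\tau_\ell(x). \tag{2}
$$
The concatenated form is
$$
\sum_{k=1}^H\sum_{\ell=1}^N\theta_{k\ell}\,b_k(M_W\alpha,M_Uu)\,\tau_\ell(x). \tag{3}
$$
The ReLU networks $\tau_\ell,b_k,l_p$ have sizes at most $K_1,K_2,K_3\ge1$, respectively. The linear encoders $M_W,M_U$ carry no cost and may depend on the target. With $\Theta$ the array of coefficients, the *cost* of (2) is
$$
\|\Theta\|_0+NK_1+HK_2+PK_3.
$$
For (3), the last term is omitted.

An *$\varepsilon$-approximant* has uniform error at most $\varepsilon$ on $W\times U\times\Omega_V$. Let $\mathfrak C_{\rm sep}(\varepsilon,L;\mathcal H)$ be the least cost within which every $G\in\mathcal H$ has an $\varepsilon$-approximant (2) whose subnetworks have depth at most $L$. Define $\mathfrak C_{\rm cat}$ using (3). We omit $L$ when $L=\infty$, which gives the minimax complexities of [2].

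### 2.4 Tools for Lower Bounds

**Sign patterns.** Any $n$ polynomials of degree at most $g\ge1$ in $v\le n$ real variables realize at most $(8egn/v)^v$ sign vectors in $\{-,0,+\}^n$. This is Warren's bound in the form given in [15]. It implies the bound $(8egn)^v$ for all $n,v\ge1$.

**Sign rank.** The sign rank of a sign matrix is the least rank of a real matrix with those signs. Factoring an $m\times m$ matrix of rank at most $R\le m/2$ shows that such matrices have at most $(8em/R)^{2mR}$ sign patterns. Hence a uniformly random sign matrix has sign rank greater than $m/32$ with probability tending to one [16].

**Extension.** A real $1$-Lipschitz function on a subset of a pseudometric space extends to the whole space with the same Lipschitz constant and uniform bound [17]. Suppose distinct points of a finite set $Z\subset W\times U$ are more than $2\varepsilon$ apart in $\rho_W+\rho_U$. We may then extend arbitrary values $\pm\varepsilon'$, for some $\varepsilon'>\varepsilon$. So for each sign pattern on $Z$ there is a $G\in\mathcal H$, constant in $x$, all of whose $\varepsilon$-approximants have those signs. The same holds for $\max\{\rho_W,\rho_U\}$ and $\mathcal H_{\max}$.

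## 3 Main Results

### 3.1 Optimal Approximation and Learning Rates

Our first result holds under the assumptions of [2, Theorem 3.1]. For $\kappa>0$, consider the conditions
$$
\begin{gathered}
\log(PK_3)\ge\kappa\varepsilon^{-d_W},\qquad \log(HK_2)\ge\kappa\varepsilon^{-d_U},\\
\log\min\{P,H\}\ge\kappa\varepsilon^{-d_-},\qquad N\ge\kappa\varepsilon^{-d_V}.
\end{gathered}\tag{4}
$$
The first line concerns storage, and the second concerns rank.

**Theorem 3.1 (Optimal Architectures).** *There are $c,C>0$ and a map $G^*\in\mathcal H$ such that the following hold for all sufficiently small $\varepsilon$.*

1. *Suppose (4) holds with $\kappa=C$, that $K_1\ge C$, and that $K_2,K_3\ge\varepsilon^{-C}$. Then every $G\in\mathcal H$ has an $\varepsilon$-approximant (2) within these budgets.*
2. *Every $\varepsilon$-approximant (2) of $G^*$ satisfies (4) with $\kappa=c$.*

*In particular, $\log\mathfrak C_{\rm sep}(\varepsilon;\mathcal H)\asymp\varepsilon^{-d_+}$.*

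This removes the logarithm from the upper bound in (1) and raises the lower bound to meet it.

For learning, we use the sampling model of [2, 3]. Draw $\alpha_\ell\sim\mu_\alpha$, $u_{\ell i}\sim\mu_u$ and $x_{\ell ij}\sim\mu_x$ independently, for $\ell\le n_\alpha$, $i\le n_u$ and $j\le n_x$. The values $G[\alpha_\ell][u_{\ell i}](x_{\ell ij})$ are observed with independent centered noise from a fixed law of variance $\sigma^2<\infty$. The risk is the expected squared error at a fresh triple. Let $\mathfrak R$ be the minimax risk over $G\in\mathcal H$ and all probability measures on $W$, $U$ and $\Omega_V$.

**Theorem 3.2 (Minimax Learning Rate).** *For sufficiently large $n_\alpha$, uniformly in $n_u,n_x\ge1$,*
$$
\mathfrak R\asymp(\log n_\alpha)^{-2/d_W}+\bigl(\log(n_\alpha n_u)\bigr)^{-2/d_U}.
$$
*An estimator of the form (2) attains this rate.*

The corresponding bound in [2, Theorem 3.4] is $(\log n_\alpha/\log\log n_\alpha)^{-2/d_+}$. It concerns empirical risk minimization, whereas our estimator uses randomized local averages.

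### 3.2 Exact Minimax Complexity

Theorem 3.1 leaves a constant in the exponent undetermined, so it cannot tell a complexity from its square. The next result leaves only polynomial factors.

**Theorem 3.3 (Exact Scaling Laws).** *Let $d_W=d_U=1$ and $r_G=r_{\mathcal G}=\infty$, with $d_V$ arbitrary. Uniformly for $C/\varepsilon\le L\le\infty$,*
$$
\mathfrak C_{\rm sep}(\varepsilon,L;\mathcal H_{\max})\approx\frac{2^{(a_W+a_U)/\varepsilon}}{\min\{L,\;2^{a_+/(2\varepsilon)}\}},
$$
$$
\mathfrak C_{\rm cat}(\varepsilon,L;\mathcal H_{\max})\approx\frac{2^{(a_W+a_U)/\varepsilon}}{\min\{L,\;2^{(a_W+a_U)/(2\varepsilon)}\}}.
$$
*Both estimates also hold if the cost is replaced by the actual parameter count $N_\#$, namely $\|\Theta\|_0$ plus the sum of the subnetwork sizes.*

**Remark 3.4 (Saturation in Depth).** The two architectures agree up to polynomial factors until depth $2^{a_+/(2\varepsilon)}$. Beyond that depth, only the concatenated model improves. At unrestricted depth,
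$$
\mathfrak C_{\rm sep}/\mathfrak C_{\rm cat}\approx2^{a_-/(2\varepsilon)}.
$$
If $a_W=a_U$, this reads $\mathfrak C_{\rm sep}\approx\mathfrak C_{\rm cat}^{3/2}$.

### 3.3 Separation on the Original Lipschitz Class

On $\mathcal H$, the discretization errors in $\alpha$ and $u$ add. Products of packings are then too small to separate the architectures. We construct a larger packing in which the division of the distance between $\alpha$ and $u$ varies from pair to pair.

**Theorem 3.5 (Minimax Separation).** *There is an absolute constant $r_0<\infty$ with the following property. Let $d_W=d_U=1$, $r_G,r_{\mathcal G}\in[r_0,\infty]$ and $a_W=a_U=a$. Then, for all sufficiently small $\varepsilon$,*
$$
\log_2\mathfrak C_{\rm cat}(\varepsilon;\mathcal H)\le\frac{2a}{\varepsilon}+C\log\frac1\varepsilon,
\qquad
\log_2\mathfrak C_{\rm sep}(\varepsilon;\mathcal H)\ge\frac{2.001\,a}{\varepsilon}.
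$$

The constant $2.001$ is not optimized. Unlike Theorem 3.3, this result relies on the cost convention of [2], in which subnetworks of one kind share a size bound.

## 4 Conclusion

The larger input dimension governs the total size of MNO, and the smaller one governs its number of subnetworks. At the level of the leading constant, the storage and rank requirements combine. This can make MNO exponentially more expensive than concatenated DeepONet in the worst case.

Our separations use very deep networks with high-precision weights, so they do not conflict with the experiments in [1]. We have not determined the leading constant on $\mathcal H$. Nor have we proved a separation in total cost for higher-dimensional inputs or for small $r_G,r_{\mathcal G}$.

# Appendix

## A Optimal Approximation and Learning Rates

We first encode inputs by short binary words. Since networks are continuous, we use several encoders with shifted thresholds.

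**Lemma A.1 (Encoding).** *Let $n\ge2$ and $T\ge1$ be integers, and let $\Delta=2\gamma_WL_W/n$. Put $\delta_W=(1+1/n)\Delta$ if $d_W=1$, and $\delta_W=(2+\sqrt{d_W})\Delta$ otherwise. There are*

- *an integer $k\le(n+1)^{d_W}+C\log n$ and functions $\alpha_p\in\mathcal B_W$, $p\in\{0,1\}^k$;*
- *ReLU networks $e^1,\dots,e^T$ of depth $O(k)$ and size $O(k^2)$, acting on point values,*

*such that for each $\alpha\in W$, all but at most $k$ indices $i$ satisfy*
$$
e^i(\alpha)=p\in\{0,1\}^k,\qquad\|\alpha-\alpha_p\|_\infty\le\delta_W. \tag{5}
$$

*Proof.* Let $m\ge0$ be the least integer with $2^m\Delta\ge\beta_W$. Traverse the grid of mesh $2\gamma_W/n$ so that consecutive nodes are neighbors, repeating the first node $m$ extra times. This gives $y_1,\dots,y_k$ with $k=m+(n+1)^{d_W}$. Put $\Delta_\nu=2^{m+1-\nu}\Delta$ for $\nu\le m+1$, and $\Delta_\nu=\Delta$ afterwards.

Let $\eta=\Delta/n$ and $I_i=((i-1)\eta/T,\,i\eta/T)$. Let $\varphi_i$ be the continuous ramp equal to $0$ left of $I_i$ and $1$ right of $I_i$. Starting from $v_0=0$, the network $e^i$ computes
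$$
p_\nu=\varphi_i(\alpha(y_\nu)-v_{\nu-1}),\qquad v_\nu=v_{\nu-1}+(2p_\nu-1)\Delta_\nu .
$$
It takes $k$ steps and carries $O(k)$ numbers, which gives the stated depth and size.

Call $i$ *good* if no $\alpha(y_\nu)$ lies in $I_i+\Delta\mathbb Z$. These sets are disjoint, so at most $k$ indices are not good. For good $i$, induction gives $v_\nu\in\Delta\mathbb Z$ and $p_\nu\in\{0,1\}$.

The argument of $\varphi_i$ is nonnegative when $p_\nu=1$, and at most $\eta$ when $p_\nu=0$. Therefore
$$
|\alpha(y_\nu)-v_{\nu-1}|\le2\Delta_\nu+\eta\quad\Longrightarrow\quad|\alpha(y_\nu)-v_\nu|\le\Delta_\nu+\eta .
$$
The premise holds for $\nu=1$. Each conclusion implies the next premise: either the node is repeated and the step halves, or the step is $\Delta$ and $\alpha$ changes by at most $\Delta$. Thus the values $v_\nu$ with $\nu>m$, which depend only on $p$, approximate $\alpha$ at all nodes within $\Delta+\eta$.

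For $d_W>1$, extend these values by the nearest-node rule. For $d_W=1$, interpolate linearly. The interpolant has slopes $\pm L_W$, so its difference from $\alpha$ is monotone on each cell and is bounded by $\Delta+\eta$. Clipping to $[-\beta_W,\beta_W]$ defines $\alpha_p$ and proves (5) for good $i$. ∎

For a binary word $p$, let $\chi_p(y)=\mathrm{ReLU}(1-2\|y-p\|_1)$. On binary inputs this is the indicator of $p$. At any real input, at most one $\chi_p$ is nonzero.

**Lemma A.2 (Table Lookup).** *Let $f:\{0,1\}^k\to[-\beta,\beta]$, $J\in\mathbb N$ and $L\ge C$. There is a ReLU network $\Lambda:\mathbb R^k\to[-\beta,\beta]$ of depth at most $L$ and size $O(Jk2^k/\min\{L,2^{k/2}\})$ with $|\Lambda-f|\le2\beta2^{-J}$ on $\{0,1\}^k$.*

*Proof.* First consider a table with values in $\{0,1\}$. Split the input as $(y',y'')$, where $y''$ has $j$ coordinates. List $\{0,1\}^j$ as $q_1,\dots,q_{2^j}$. In constant depth and size $O(k2^{k-j})$, compute
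$$
w=\sum_{p\in\{0,1\}^{k-j}}\chi_p(y')\sum_{i=1}^{2^j}4^{-i}f(p,q_i).
$$
For $i=1,\dots,2^j$, compute $z=\min\{1,\mathrm{ReLU}(8w-1)\}$, replace $w$ by $4w-z$, and add $\mathrm{ReLU}(z+\chi_{q_i}(y'')-1)$ to the output.

On binary inputs, $4w\in f(y',q_i)+[0,1/3]$ at the start of step $i$. Hence $z=f(y',q_i)$, and the output is $f(y',y'')$. These steps have depth $O(2^j)$ and size $O(k2^j)$. Choose the largest $j$ with $2^j\le\min\{cL,2^{k/2}\}$.

For a general table, apply this construction in parallel to $J$ binary digits of $(f+\beta)/(2\beta)$. Then recombine and clip. ∎

**The approximants.** Take encoders $e^i$ for $W$ and $\tilde e^i$ for $U$, with word lengths $k_W,k_U$ and codebooks $(\alpha_p),(u_q)$. On a uniform grid of mesh $h$ in $\Omega_V$, take the nodal basis of the standard triangulation [12]:
$$
\tau_v(x)=\mathrm{ReLU}\bigl(1-\max\{0,z_1,\dots,z_{d_V}\}+\min\{0,z_1,\dots,z_{d_V}\}\bigr),\qquad z=(x-v)/h.
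$$
These $O(h^{-d_V})$ networks have size $O(1)$ and form a partition of unity. Each is supported within distance $\sqrt{d_V}h$ of its node.

Let $\Lambda_{pv}$ and $\Lambda_v$ be lookup networks for $G[\alpha_p][u_q](v)$, viewed as a function of $q$ and of $(p,q)$, respectively. Define
$$
l_p=\frac1T\sum_i\chi_p\circ e^i,\qquad b_q=\frac1T\sum_i\chi_q\circ\tilde e^i,\qquad b_{pv}=\frac1T\sum_i\Lambda_{pv}\circ\tilde e^i,
$$
and
$$
\begin{aligned}
G_1&=\sum_{p,q,v}G[\alpha_p][u_q](v)\,l_p(\alpha)\,b_q(u)\,\tau_v(x),\\
G_2&=\sum_{p,v}l_p(\alpha)\,b_{pv}(u)\,\tau_v(x),\\
G_3&=\sum_v\Bigl(\frac1{T^2}\sum_{i,i'}\Lambda_v(e^i(\alpha),\tilde e^{i'}(u))\Bigr)\tau_v(x).
\end{aligned}
$$
Here $G_1$ and $G_2$ have the form (2), and $G_3$ has the form (3).

Each approximant is an average over $(i,i')$ of functions bounded by $\beta_V$. When both indices are good, with words $p$ and $q$, that function is within $2\beta_V2^{-J}$ of $\sum_vG[\alpha_p][u_q](v)\tau_v(x)$. The remaining pairs form a fraction at most $(k_W+k_U)/T$. For $G\in\mathcal H$, all three errors are therefore at most
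$$
\lambda_W\delta_W+\lambda_U\delta_U+L_V\sqrt{d_V}\,h+2\beta_V\Bigl(2^{-J}+\frac{k_W+k_U}{T}\Bigr). \tag{6}
$$
For $G\in\mathcal H_{\max}$, the sum of the first two terms is replaced by their maximum.

The lower bounds rest on the following count.

**Lemma A.3 (Counting).** *Let $Z$ be a finite set, $|Z|\ge2$, in a real vector space of dimension $D$, and let $S,K,L\ge1$. Consider functions $\Psi+\Phi$ on $Z$ of the following kind.*

- *$\Psi$ belongs to a fixed family whose values are polynomials of degree at most two in $v\ge0$ real parameters.*
- *$\Phi$ is a linear combination of at most $S$ products of one or two members of a collection of ReLU networks. The collection is arbitrary, subject to having total size at most $S$. Each member has size at most $K$, depth at most $L$, and an arbitrary linear encoder.*

*The logarithm of the number of sign vectors of these functions is at most*
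$$
C\bigl(DS\min\{K,L\}+v\bigr)\log(S|Z|).
$$

*Proof.* A network with a zero weight matrix is constant, so it can be replaced by one bias or discarded. Delete all units that touch no nonzero parameter. A network of size $s$ then has at most $2s$ units and $\min\{s,L\}$ layers. There are at most $\exp(CS\log(2S))$ choices for all the graphs and for the products that occur. Fix one choice.

Each input unit reads a linear functional, which is described on $Z$ by $D$ numbers. So a network of size $s$, together with its encoder, has at most $(D+1)s$ parameters.

Fix the activation signs of its earlier layers at all points of $Z$. The preactivations of the next layer are then at most $2s|Z|$ polynomials of degree at most $s+1$. By Section 2.4, they have at most $\exp(CDs\log(S|Z|))$ sign vectors. Multiplying over layers and networks gives at most $\exp(CDS\min\{K,L\}\log(S|Z|))$ activation patterns.

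For each pattern, the values of $\Psi+\Phi$ are $|Z|$ polynomials of degree at most $2S+3$ in at most $(D+2)S+v$ variables. One more application of the sign bound finishes the proof. ∎

**Proof of Theorem 3.1.** *Sufficiency.* By symmetry, assume $d_W\le d_U$. Choose $n\asymp1/\varepsilon$ in both encoders, $h\asymp\varepsilon$, $J\asymp\log(1/\varepsilon)$ and $T\asymp\varepsilon^{-d_+-1}$, so that (6) is at most $\varepsilon$. Then $k_W=O(\varepsilon^{-d_W})$ and $k_U=O(\varepsilon^{-d_U})$. There are $N_0=O(\varepsilon^{-d_V})$ networks $\tau_v$, and $l_p,b_q$ have size polynomial in $1/\varepsilon$.

For large $\kappa$, (4) gives $P\ge2^{k_W}$, $H\ge2^{k_W}N_0$ and $N\ge N_0$. If $\log H\ge\kappa\varepsilon^{-d_U}/2$, then $H\ge2^{k_U}$, and $G_1$ fits the budgets. Otherwise $\log K_2\ge\kappa\varepsilon^{-d_U}/2$, and $G_2$ fits them by Lemma A.2.

*Necessity.* Divide $\Omega_W$ into $2^{jd_W}$ congruent cubes $Q$. For signs $\omega_Q$, put
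$$
\alpha_\omega(y)=L_W\sum_Q\omega_Q\operatorname{dist}(y,\mathbb R^{d_W}\setminus Q).
$$
For large $j$, these functions belong to $W$. They satisfy $\|\alpha_\omega\|_1=c_W2^{-j}$, with $c_W$ independent of $j$ and $\omega$.

Greedily select sign vectors that pairwise differ in at least a quarter of their coordinates. This gives a set $A_j\subset W$ with $\log|A_j|\asymp2^{jd_W}$ and pairwise $\rho_W$-distances at least $c2^{-j}$. Construct $B_j\subset U$ in the same way, and let $X_j\subset\Omega_V$ be a uniform grid of $2^{jd_V}$ points.

Give $Z_j=A_j\times B_j\times X_j$ independent uniform signs, and fix $(\alpha_0,u_0,x_0)\in Z_j$. With probability tending to one as $j\to\infty$, all of the following hold.

- The slice $x=x_0$ has sign rank at least $\min\{|A_j|,|B_j|\}/32$.
- The slice $u=u_0$ has sign rank at least $|X_j|/32$.
- The signs on $A_j\times\{(u_0,x_0)\}$ are not those of any $\sum_{p\le P}c_pl_p(M_W\alpha)$ with $PK_3\le|A_j|^{1/3}$.
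- The corresponding statement holds for $B_j$ and $HK_2$.

The first two assertions follow from Section 2.4, since $|A_j|\ge|X_j|$ for large $j$. For the third, Lemma A.3 with $D\le2^{jd_W}$ allows only $2^{o(|A_j|)}$ patterns. The fourth is symmetric. Fix such signs for every large $j$.

Use the metric $\rho_W+\rho_U+L_V|x-x'|$. For some $c_0>0$, each point of $Z_j$ is at distance at least $2c_02^{-j}$ from every other point of $\bigcup_{j'}Z_{j'}$. For $j'\ne j$, this follows by comparing the $\mathrm L^1$ norms of the first coordinates. The chosen signs, multiplied by $c_02^{-j}$, therefore define a $1$-Lipschitz function on the union. Extend it to $G^*\in\mathcal H$.

Given $\varepsilon$, take the largest $j$ with $c_02^{-j}>\varepsilon$. Every $\varepsilon$-approximant of $G^*$ has the chosen signs on $Z_j$. Its slices at $x_0$ and $u_0$ have ranks at most $\min\{P,H\}$ and $N$. The four assertions now give (4). ∎

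**Proof of Theorem 3.2.** Write $\bar n=n_\alpha n_u$.

*Upper bound.* Choose the encoders so that
$$
2^{k_W}\le n_\alpha^{1/4},\quad2^{k_U}\le\bar n^{1/4},\quad\delta_W\lesssim(\log n_\alpha)^{-1/d_W},\quad\delta_U\lesssim(\log\bar n)^{-1/d_U}.
$$
Take $h\asymp1/\log\bar n$ and $T=\lceil\log^3\bar n\rceil$. Put $\delta=\lambda_W\delta_W+\lambda_U\delta_U+L_V\sqrt{d_V}h$.

Keep only the observations with $j=1$, and assign independent random labels as follows. For each task, draw $i$ uniformly and use the label $e^i(\alpha)$ if $i$ is good. Otherwise leave the task unlabelled. Label the inputs in the same way, and give $x$ the label $v$ with probability $\tau_v(x)$.

Let $\hat\theta_{pqv}$ be the mean of the observations labelled $(p,q,v)$, clipped to $[-\beta_V,\beta_V]$. Set it to zero if there are none. The estimator is $\sum\hat\theta_{pqv}l_pb_q\tau_v$.

By Jensen's inequality, it suffices to bound the risk when the test triple is also labelled at random. Indices that are not good contribute at most $4\beta_V^2(k_W+k_U)/T$. Triples with the same label have target values within $2\delta$ of each other. So if $Y$ observations carry the test label, the conditional risk is at most $4\delta^2+C/(1+Y)$.

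Let $\pi,\pi'>0$ be the probabilities of the labels $p$ and $(q,v)$. The number $I$ of tasks labelled $p$ is $\mathrm{Bin}(n_\alpha,\pi)$. Given $I$, the variable $Y$ is $\mathrm{Bin}(n_uI,\pi')$. Using $\mathbb E(1+\mathrm{Bin}(m,\pi))^{-1}\le((m+1)\pi)^{-1}$, we obtain
$$
\mathbb E\frac1{1+Y}\le\mathbb P(I=0)+\mathbb E\frac{2}{n_u(1+I)\pi'}\le\frac1{n_\alpha\pi}+\frac2{\bar n\pi\pi'}.
$$
Multiplying by $\pi\pi'$ and summing over labels bounds the risk by
$$
C\Bigl(\delta^2+\frac1{\log^2\bar n}+\frac{2^{k_W}}{n_\alpha}+\frac{2^{k_W+k_U}h^{-d_V}}{\bar n}\Bigr),
$$
which has the required order.

*Lower bound.* Take the least admissible $j$ with $|A_j|\ge2n_\alpha$, and let $\mu_\alpha$ be uniform on $A_j$. Let $G$ depend only on $\alpha$ and extend independent random values $\pm c2^{-j}$ on $A_j$.

With probability at least $1/2$, the test task is absent from the sample. Its sign is then independent of the data. The Bayes risk is thus at least $c4^{-j}\asymp(\log n_\alpha)^{-2/d_W}$. Targets depending only on $u$, with $|B_j|\ge2\bar n$, give the other term. ∎

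## B Exact Minimax Complexity

**Proof of Theorem 3.3.** Since $N_\#$ is at most the cost, we bound the cost from above and $N_\#$ from below. Assume $a_W\le a_U$.

*Upper bounds.* Apply Lemma A.1 with $n=\lceil a_W/\varepsilon\rceil+2$. Then
$$
\lambda_W\delta_W\le\frac{a_W}{n-1}\le\varepsilon-\frac{\varepsilon^2}{a_W+\varepsilon},\qquad k_W\le\frac{a_W}{\varepsilon}+C\log\frac1\varepsilon. \tag{7}
$$
Do the same for $U$. Suitable choices $h\asymp\varepsilon^2$, $T\asymp\varepsilon^{-3}$ and $J\asymp\log(1/\varepsilon)$ make the maximum version of (6) at most $\varepsilon$.

The encoders have depth $O(1/\varepsilon)$, so we may give depth $L/2$ to the lookup networks. The costs of $G_2$ and $G_3$ are then at most
$$
\varepsilon^{-C}\,2^{k_W}\frac{2^{k_U}}{\min\{L,2^{k_U/2}\}}
\qquad\text{and}\qquad
\varepsilon^{-C}\frac{2^{k_W+k_U}}{\min\{L,2^{(k_W+k_U)/2}\}}.
$$
Together with (7), these are the claimed upper bounds.

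*Packing.* Divide $\Omega_W$ into $n_W=\lceil a_W/\varepsilon\rceil-1$ equal intervals. Consider the $2^{n_W}$ functions that start at zero and have slope $\pm L_W$ on each interval. By Kolmogorov's maximal inequality, the fraction that leave $[-\beta_W,\beta_W]$ is $O(1/n_W)$. Distinct functions have $\rho_W$-distance at least $2a_W/n_W>2\varepsilon$.

Repeating this for $U$ and passing to subsets gives $A\subset W$ and $B\subset U$ with
$$
m=|A|\asymp2^{a_W/\varepsilon},\qquad n=|B|\asymp2^{a_U/\varepsilon},\qquad m\le n.
$$
The set $A\times B$ spans a space of dimension $O(1/\varepsilon)$.

Suppose every $G\in\mathcal H_{\max}$ has an $\varepsilon$-approximant with $N_\#\le S$. We may assume $S\le mn$, so that $\log(Smn)=O(1/\varepsilon)$. By Section 2.4, these approximants realize all $2^{mn}$ sign patterns on $A\times B$ at a fixed $x_0$. For either architecture, Lemma A.3 gives
$$
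mn\le C\varepsilon^{-2}S\min\{S,L\}.
$$
This proves the concatenated lower bound. It also gives $S\ge c\varepsilon^2mn/L$ in the separable case.

*The additional cost of separability.* Put $R=\lfloor c_1\varepsilon m\rfloor$, where $c_1>0$ will be small. Call a subnetwork $l_p$ or $b_k$ *large* if its size exceeds $S/R$. There are fewer than $R$ large subnetworks.

Assign each term of (2) with a large factor to one such factor. At $x_0$, the terms assigned to a given factor sum to a matrix of rank at most one on $A\times B$. All these terms together therefore have rank at most $R$. Such matrices form a quadratic family with $v=R(m+n)\le2c_1\varepsilon mn$ parameters.

Apply Lemma A.3 with this family as $\Psi$ and with $K=\max\{1,S/R\}$. It yields
$$
mn\le C\varepsilon^{-2}S\max\{1,S/R\}+Cc_1mn,
$$
where $C$ is independent of $c_1$. Choose $c_1$ so that $Cc_1\le1/2$. Then
$$
S\ge c\min\{\varepsilon^2mn,\;\varepsilon^{3/2}m\sqrt n\}\ge c\varepsilon^2m\sqrt n.
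$$
Combining the two separable bounds gives $S\ge c\varepsilon^2mn/\min\{L,\sqrt n\}$. ∎

## C Separation on the Original Lipschitz Class

A *block of length $\ell$* is a $1$-Lipschitz function on $[0,\ell]$ that vanishes at both endpoints.

**Lemma C.1 (A Joint Packing).** *For some $\ell>0$ there is a finite set $\mathcal Z$ of pairs of blocks of length $\ell$, with $\log_2|\mathcal Z|>3.004\,\ell$, whose distinct members satisfy*
$$
\|f-f'\|_\infty+\|g-g'\|_\infty\ge2. \tag{8}
$$

*Proof.* Fix a large even integer $m$. Let $t_1,\dots,t_k$ be independent copies of $\frac12+\lfloor m\xi\rfloor/m$, where $\xi$ is exponential with mean one. The path $f_t$ starts at zero and consists of $k$ runs. Run $i$ has duration $t_i$ and slope $(-1)^i$.

*Step 1: labels at one scale.* Let $s\in\{1/m,\dots,1\}$. Call a run *long* if its duration is at least $s$. Call it *free* if it is long, and the next long run exists and has the opposite slope. The label $\kappa_s(t)$ records

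- which runs are long;
- the durations of all runs that are not free;
- the durations of the free runs modulo $s$.

We claim that distinct $t,t'$ with the same label give paths that differ by at least $2s$ somewhere on their common domain.

The first run $i$ at which they differ is free. By symmetry, assume that it ascends and that $t_i\ge t_i'+s$. The short runs between it and the next long run agree in both sequences. Let $w$ be their total duration and $w_-$ their total descending time.

Consider the window of length $w+s$ that starts when run $i$ of $f_{t'}$ ends. The paths agree at its start. Within the window, $f_{t'}$ descends for time $w_-+s$. The path $f_t$ first ascends for time at least $s$, so it descends for time at most $w_-$. At the end of the window they differ by at least $2s$, as claimed.

*Step 2: counting labels.* A run is long with probability $\pi=e^{-(s-1/2)_+}$. By the law of large numbers, the proportion of free runs tends in probability to
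$$
\pi^2\sum_{i\ge0}(1-\pi)^{2i}=\frac{\pi}{2-\pi}.
$$
Given the label, the free durations are independent. Each is geometric with ratio $e^{-s}$ on a progression of step $s$. Its entropy is that of $\lfloor\xi/s\rfloor$, which is at least the differential entropy $1-\log s$ of $\xi/s$. Define
$$
\psi(s)=\frac{1-\log s}{2e^{(s-1/2)_+}-1},\qquad0<s\le1,
$$
and let $\mathsf h<\infty$ be the entropy of $t_1$.

As $k\to\infty$, the law of large numbers gives sets $\mathcal T$ of probability at least $1/2$ on which, uniformly and for all $m$ values of $s$,
$$
\mathbb P(t)=e^{-k(\mathsf h+o(1))},\qquad\mathbb P(t\mid\kappa_s(t))\le e^{-k(\psi(s)-o(1))},
$$
$$
\sum_it_i\le(\tfrac32+o(1))k,\qquad\sum_i(-1)^it_i=o(k).
$$
Thus $|\mathcal T|=e^{k(\mathsf h+o(1))}$. Every label attained on $\mathcal T$ has probability at least $e^{-k(\mathsf h-\psi(s)+o(1))}$. So at most $e^{k(\mathsf h-\psi(s)+o(1))}$ labels are attained.

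Return each path to zero at unit speed and pad it with zeros. This turns the paths into blocks of a common length $(\frac32+o(1))k$.

*Step 3: a numerical bound.* We show that $F(s)=\psi(s)+\psi(1-s)>3.124$ on $(0,1)$. By symmetry it suffices to consider $s\ge1/2$, where
$$
F(s)=\frac{1-\log s}{2e^{s-1/2}-1}+1-\log(1-s).
$$
The first term is a product of two positive, decreasing, convex functions, so $F$ is convex there. Direct evaluation gives $F(0.66)=3.12965\ldots$ and $F'(0.66)=-0.0146\ldots$. The tangent line yields
$$
F(s)\ge3.1296-0.015\cdot0.34>3.124.
$$
Since $\psi$ is Lipschitz on $[1/4,1]$, decreasing the larger argument by $1/m$ shows that
$$
F_m:=\min_{1\le j\le m}\Bigl[\psi\Bigl(\frac jm\Bigr)+\psi\Bigl(\frac{m+1-j}m\Bigr)\Bigr]\ge3.124-O(1/m).
$$

*Step 4: all scales at once.* For $1\le j\le m$, label a pair $(t,\tilde t)\in\mathcal T^2$ by
$$
\Gamma_j(t,\tilde t)=\bigl(\kappa_{j/m}(t),\,\kappa_{(m+1-j)/m}(\tilde t)\bigr).
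$$
By Step 2, the range of each $\Gamma_j$ can be identified with a subset of $\mathbb Z/Q\mathbb Z$, for a common $Q\le e^{k(2\mathsf h-F_m+o(1))}$.

Consider arrays $z:\{1,\dots,M\}^m\to\mathcal T^2$. Attach to each array the sums
$$
\sum_{j=1}^m\Gamma_j(z_{\mathbf i+\mathbf e_j})\pmod Q,\qquad\mathbf i\in\{0,\dots,M\}^m,
$$
where $\mathbf e_j$ is the $j$th unit vector and terms outside the array are omitted. By the pigeonhole principle, some family of at least $|\mathcal T|^{2M^m}/Q^{(M+1)^m}$ arrays shares all these sums.

Take distinct $z,z'$ in this family and fix $j$. Among the positions where they differ, choose $\mathbf i^*$ with the least $j$th coordinate. In the sum indexed by $\mathbf i^*-\mathbf e_j$, every position other than $\mathbf i^*$ has a smaller $j$th coordinate, so the corresponding terms agree. Hence $\Gamma_j(z_{\mathbf i^*})=\Gamma_j(z'_{\mathbf i^*})$, although these entries are distinct.

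Concatenate the entries of each array in a fixed order to obtain a pair of blocks $(f,g)$. By Step 1, the pairs obtained from $z$ and $z'$ satisfy, for every $j$,
$$
\|f-f'\|_\infty\ge2j/m\qquad\text{or}\qquad\|g-g'\|_\infty\ge2(m+1-j)/m.
$$
If the first inequality holds for all $j$, then (8) follows. Otherwise take the least $j$ at which it fails. Then $\|f-f'\|_\infty\ge2(j-1)/m$, and the second inequality gives (8).

The blocks have length $\ell=M^m(\frac32+o(1))k$. Choose $m$, then $k$, then $M$ sufficiently large. The resulting lower bound on $\ell^{-1}\log_2|\mathcal Z|$ comes arbitrarily close to
$$
\frac{3.124}{(3/2)\log2}>3.004. \qquad∎
$$

We next pass to finite exponents. Write $|f|_r$ for the $\mathrm L^r$ norm with respect to normalized Lebesgue measure on the domain of $f$.

**Lemma C.2 (Finite Exponents).** *Let $\mathcal Z$ be a finite set of pairs of blocks of length $\ell$ satisfying (8), with $\log_2|\mathcal Z|>\varrho\ell$ for some $\varrho>0$. There is $r_0<\infty$ such that, for all large real $n$, there are at least $2^{\varrho n}$ pairs of blocks of length $n$ whose distinct members satisfy*
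$$
|f-f'|_{r_0}+|g-g'|_{r_0}>2.
$$
*These pairs are bounded independently of $n$ and span a space of dimension $O(n)$.*

*Proof.* Dilate the arguments and values of all blocks by $1+\vartheta$, with $\vartheta>0$. Put $b=\lfloor n/((1+\vartheta)\ell)\rfloor$. Greedy selection gives a set of words in $\mathcal Z^b$ that pairwise differ in at least $\vartheta b$ positions and has cardinality at least
$$
|\mathcal Z|^{(1-\vartheta)b}\Big/\sum_{i\le\vartheta b}\binom bi .
$$
For a small fixed $\vartheta$ and large $n$, this exceeds $2^{\varrho n}$. Concatenate the blocks of each word and pad with zeros. Boundedness and the dimension bound follow because $\mathcal Z$ is finite.

Let $\mu_r$ be the minimum of $|f-f'|_r+|g-g'|_r$ over distinct dilated members of $\mathcal Z$. Then $\lim_{r\to\infty}\mu_r\ge2(1+\vartheta)$. The blocks on which two words differ occupy a fraction at least $\vartheta/2$ of $[0,n]$. Minkowski's inequality, applied to the two vectors of blockwise norms, bounds their distance below by $(\vartheta/2)^{1/r}\mu_r$. This exceeds $2$ for large $r$. ∎

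**Proof of Theorem 3.5.** *Upper bound.* Apply (7) with $\varepsilon/2$ to both inputs, and choose $h,T,J$ as in Appendix B so that (6) is at most $\varepsilon$. Then $k_W+k_U\le4a/\varepsilon+C\log(1/\varepsilon)$. At unrestricted depth, $G_3$ therefore has cost at most $\varepsilon^{-C}2^{2a/\varepsilon}$.

*Lower bound.* Put $n=a/\varepsilon$. A block $f$ of length $n$ defines the $L_W$-Lipschitz function
$$
\alpha_f(y)=\frac{\varepsilon}{\lambda_W}\,f\Bigl(\frac{n(y+\gamma_W)}{2\gamma_W}\Bigr),
$$
and $\rho_W(\alpha_f,\alpha_{f'})=\varepsilon|f-f'|_{r_G}$. The same rescaling applies to $U$.

We apply Lemma C.2 twice. First use Lemma C.1, with $\varrho=3.004$. Then use the pairs $(f,0)$, where $f$ is one of the $\binom{\ell}{\ell/2}$ blocks with slope $\pm1$ on each unit interval. For a large even $\ell$, this permits $\varrho=0.999$. Let $r_0$ be the larger of the two resulting exponents.

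Since $|\cdot|_r$ increases with $r$, rescaling gives finite sets $Z\subset W\times U$, $A\subset W$ and $B\subset U$ with
$$
|Z|=\lceil2^{3.004n}\rceil,\qquad|A|=|B|=\lceil2^{0.999n}\rceil.
$$
Within each set, distances exceed $2\varepsilon$. All the functions have amplitude $O(\varepsilon)$. Add the constant $\beta_W/2$ to every member of $A$. For small $\varepsilon$, the set $Z\cup(A\times B)$ then lies in $W\times U$ and has pairwise distances greater than $2\varepsilon$ in $\rho_W+\rho_U$.

Fix signs on $A\times B$ with sign rank at least $R=|A|/32$, and let the signs on $Z$ vary freely. By Section 2.4, every resulting pattern is realized at a fixed $x_0$ by a network (2) of cost at most $S=\mathfrak C_{\rm sep}(\varepsilon;\mathcal H)$. We may assume $S\le|Z|$, since otherwise the claim holds.

The signs on $A\times B$ force $P,H\ge R$, and hence $K_2,K_3\le S/R$. Applying Lemma A.3 on $Z$ gives $|Z|\le C\varepsilon^{-2}S^2/R$. Consequently
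$$
S\ge c\varepsilon\sqrt{|Z|R}\ge c\varepsilon\,2^{2.0015\,n}\ge2^{2.001\,a/\varepsilon}
$$
for all sufficiently small $\varepsilon$. ∎
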